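# Limits of Variance-reduced Random Features in Online Multi-kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Raker algorithm of Shen, Chen and Giannakis replaces each kernel in a dictionary by $D$ random Fourier features. Its $O(\sqrt T)$ regret bound requires $D$ to grow at least linearly with the horizon $T$, and orthogonal features are proposed as a way to use fewer. We determine how much any dependence among the features can save. For every shift-invariant kernel and input domain, the worst-case regret attained with $D$ dependent features and bounded weights is attained with $\tilde O(D^2)$ independent ones, up to a constant factor and an additive $O(\sqrt T)$. This limit is tight. For a convex combination of two Gaussian kernels, $O(\sqrt T\ln T)$ dependent features give $O(\sqrt T)$ regret, whereas $\Omega(T)$ independent ones are needed. For the Cauchy kernel of bandwidth $\sigma$ on the unit ball, the required number is $T^{\gamma+o(1)}$ with or without dependence, where $\gamma$ is the arithmetic-geometric mean of $1$ and $\tanh(\pi/\sigma)$.

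**Keywords:** Online learning, multi-kernel learning, random features, variance reduction, lower bounds.

## 1. Introduction

An exact online kernel learner stores every sample it has seen. Random features (RFs) avoid this by replacing the kernel with a linear model of fixed size (Rahimi and Recht, 2007). Shen et al. (2017) built Raker and AdaRaker on this idea, and bounded their regret in static and dynamic environments.

Their $O(\sqrt T)$ bound needs a kernel error of $1/\sqrt T$. Their analysis thus calls for on the order of $dT\ln T$ features per kernel in dimension $d$, which exceeds the number of samples. They report that orthogonal RFs reach a given accuracy with fewer features. They also ask how many RFs match a budget of $B$ samples online, noting the batch answer $O(\sqrt B)$.

This paper asks how far the number of features can be reduced, by orthogonality or by any other dependence. There are two obstacles: i) the variance of the kernel estimate says little about regret, because the learner refits its weights; and ii) arbitrary dependence rules out concentration arguments, and can cancel errors almost exactly.

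### 1.1 Related works

**Dependent RFs.** Orthogonal features (Yu et al., 2016) and quasi-Monte Carlo features (Avron et al., 2016; Huang et al., 2024) improve kernel estimation. Reid et al. (2024) optimize the dependence, and observe empirically that lower variance need not improve prediction. We know of no earlier bound comparing all dependent schemes with independent sampling for every kernel.

**Number of RFs.** With bounded weights, $O(\epsilon^{-2}\ln(1/\epsilon))$ independent RFs approximate the unit ball of the kernel space within $\epsilon$ (Bach, 2017). Related risk bounds appear in (Rudi and Rosasco, 2017; Li et al., 2021). Fewer features suffice if the sampling law is changed (Bach, 2017; Avron et al., 2017; Erdélyi et al., 2020). Ming and Yu (2025, 2026) prove spectral convergence of RF expansions for smooth targets.

Known lower bounds use eigenvalues (Bach, 2017), worst-case memory constraints (Li and Liao, 2022), or rarely sampled frequencies of a Gaussian kernel on a growing domain (Avron et al., 2017). We reuse the last idea in Lemma 4. Elliptic integrals govern the eigenvalues of Cauchy-type kernels (Widom, 1964), but those eigenvalues give only a polylogarithmic lower bound, whereas the count found here is polynomial.

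### 1.2 Our contributions

**c1)** For every kernel and domain, dependence can at best reduce the number of RFs to its square root, up to a logarithm. For Gaussian and Cauchy kernels in fixed dimension, it saves at most a polylogarithmic factor.

**c2)** An explicit dependent scheme attains the square root, up to logarithms, for a combination of two Gaussian kernels.

**c3)** The exact exponent of the number of RFs is found for the Cauchy kernel. For the Laplacian kernel, every scheme needs $\Omega(T)$ features.

**Outline.** Section 2 reduces regret to approximation. Section 3 compares dependent and independent RFs. Section 4 gives the exact counts, and Section 5 concludes.

**Notation.** Symbols $c,C$ denote positive constants that may change between lines, and $\tilde O$ hides logarithmic factors. The Euclidean norm is $\|\cdot\|$, the standard basis is $\{e_j\}$, and $(t)_+=\max\{t,0\}$.

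## 2. Preliminaries and Problem Statement

Let $\mathcal X$ be a compact subset of the unit ball of $\mathbb R^d$. Let
$$\kappa(x,x')=\int e^{iv^\top(x-x')}\,d\mu(v),$$
where $\mu$ is a symmetric probability measure. Write $\mathcal B$ for the unit ball of the reproducing kernel Hilbert space (RKHS) on $\mathcal X$. Every $f\in\mathcal B$ has $|f|\le1$.

For frequencies $V=(v_1,\dots,v_D)$, define the unit vector $z_V(x)$ and the class $\mathcal F_V(U)$ by
$$z_V(x)=D^{-1/2}\big[\sin(v_i^\top x),\cos(v_i^\top x)\big]_{i=1}^D,\qquad \mathcal F_V(U)=\{\theta^\top z_V:\|\theta\|\le U\}.$$

A *scheme* of size $D$ is a random $V$ with $D^{-1}\sum_i\Pr(v_i\in\cdot)=\mu$. This condition makes the kernel estimate unbiased and allows any dependence. It covers orthogonal, antithetic, stratified and randomized quasi-Monte Carlo features. The scheme of $N$ independent draws from $\mu$ is denoted $I_N$.

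We work under the following conditions.

**(as1)** *Each loss $\mathcal L_t$ is a convex, 1-Lipschitz function of the prediction. Inputs and losses are fixed before the features are drawn.*

**(as2)** *The learner draws $V$ once. Before seeing $x_t$, it chooses $\hat f_t\in\mathcal F_V(U)$ by any rule, where $U\ge1$. With $P$ kernels and schemes $V_1,\dots,V_P$, it chooses from the convex hull of the classes $\mathcal F_{V_p}(U)$.*

Shen et al. also assume bounded weights. We enforce the bound in Raker by projection, and use norm constraints in place of their penalty term.

Let $\mathrm{Reg}(T)$ be the supremum, over data sequences, of
$$\mathbb E\sum_{t=1}^T\mathcal L_t(\hat f_t(x_t))-\min_{f\in\bigcup_p\mathcal B_p}\sum_{t=1}^T\mathcal L_t(f(x_t)).$$
Define $\mathrm{Reg}^m(T)$ likewise, with a separate comparator on each of at most $m$ intervals. Both regrets are governed by
$$\mathrm{err}(V,U)=\sup_{\rho}\,\sup_{f\in\mathcal B}\ \mathbb E\min_{h\in\mathcal F_V(U)}\|f-h\|_{L^1(\rho)},$$
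where $\rho$ ranges over probability measures on $\mathcal X$.

**Lemma 1.** *Assume (as1) and (as2).*

*(a) For $P=1$, every learner has $\mathrm{Reg}^m(T)\ge\mathrm{Reg}(T)\ge T\,\mathrm{err}(V,U)$, already for the absolute loss.*

*(b) If $\mathrm{err}(V_p,U)\le\epsilon$ for every kernel, Raker has $\mathrm{Reg}(T)\le\epsilon T+CU\sqrt{T\ln(2P)}$. Inside the interval ensemble of Daniely et al. (2015), on which AdaRaker is modeled, it has $\mathrm{Reg}^m(T)\le\epsilon T+\tilde O(U\sqrt{mT})$ for all $m$.*

**Proof.** See Appendix A. ∎

Thus $O(\sqrt T)$ regret corresponds to an error of $O(1/\sqrt T)$.

## 3. Dependent versus Independent RFs

We first bound the saving from dependence, and then construct a scheme that attains it.

### 3.1 A square-root limit for every kernel

Let $\mathcal E$ consist of the transforms $\hat g(v)=\int e^{iv^\top x}dg(x)$ of real signed measures on $\mathcal X$ with total variation at most one. Put
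$$\|F\|_\mu^2=\int|F|^2d\mu,\qquad \|F\|_V^2=\frac1D\sum_i|F(v_i)|^2.$$
Call $\kappa$ *$(M,\beta)$-flat at level $\epsilon$* if every $F\in\mathcal E$ with $\|F\|_\mu=\epsilon$ satisfies
$$\int\min\{|F|^2/\epsilon^2,\,M\}\,d\mu\ge\beta .$$
In words, $F$ cannot place almost all its energy on rare frequencies.

With $\Sigma_\rho$ the integral operator of $\kappa$ on $L^2(\rho)$, the worst-case effective dimension is
$$d_{\rm eff}(\epsilon)=\sup_\rho\operatorname{tr}\Sigma_\rho(\Sigma_\rho+\epsilon^2)^{-1}.$$
The existence of one accurate scheme controls both quantities.

**Lemma 2.** *If a scheme of size $D$ has $\mathrm{err}(V,U)\le\epsilon\le1/8$, then*

*(a) $\kappa$ is $(D/U^2,\,1/(2U^2))$-flat at level $4\epsilon$; and*

*(b) $d_{\rm eff}(\epsilon)\le CD\ln(U/\epsilon)$.*

Together, these two properties suffice for independent sampling.

**Lemma 3.** *If $\kappa$ is $(M,\beta)$-flat at level $\epsilon\le1/2$, then $\mathrm{err}(I_N,\sqrt{2/\beta})\le2\epsilon$ for all*
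$$N\ge CM\beta^{-2}\big(d_{\rm eff}(\epsilon)+\ln(1/\epsilon)\big).$$

**Theorem 1.** *Suppose a scheme of size $D$ has $\mathrm{err}(V,U)\le\epsilon\le1/8$. Then, for a universal constant $C$,*
$$\mathrm{err}(I_N,2U)\le8\epsilon\qquad\text{for all }N\ge CU^2D^2\ln(U/\epsilon).$$
*If $\int e^{a\|v\|}d\mu<\infty$ for some $a>0$, then $N\ge C_\mu U^2D\ln^d(1/\epsilon)$ suffices, where $C_\mu$ depends only on $\mu$.*

**Proof.** See Appendix B, which also proves Lemmas 2 and 3. ∎

By Lemma 1, if any single-kernel learner attains regret $\epsilon T$ with $D$ dependent RFs, then Raker attains $8\epsilon T+O(U\sqrt T)$ with $\tilde O(U^2D^2)$ independent ones. The second assertion limits the saving from orthogonal Gaussian features to a polylogarithmic factor in fixed dimension.

**Remark 1.** Dependence across a fixed dictionary does not evade the limit. Suppose a $P$-kernel learner has regret at most $\epsilon T$. Its pooled frequencies form a scheme $V$ of size $PD$ for the average kernel, and its predictors lie in $\mathcal F_V(U\sqrt P)$. The unit ball $\bar{\mathcal B}$ of the average kernel satisfies
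$$\bar{\mathcal B}\subseteq\operatorname{conv}\textstyle\bigcup_p\mathcal B_p\subseteq\sqrt P\,\bar{\mathcal B}.$$
The proof of Lemma 1(a) and convexity give $\mathrm{err}(V,U\sqrt P)\le\epsilon$. By Theorem 1, projected gradient descent on $\tilde O(U^2P^3D^2)$ independent RFs of the average kernel has regret at most $8\sqrt P\epsilon T+2UP\sqrt T$.

### 3.2 A two-kernel combination attaining the limit

For an integer $k$, let $q=1/k$, $d=k^4$ and $\mathcal X=\{0,e_1,\dots,e_d\}$. Consider
$$\kappa(x,x')=q\,e^{-\|x-x'\|^2/2}+(1-q)\,e^{-q\|x-x'\|^2/2}.\tag{1}$$

**Theorem 2.** *For all sufficiently large $k$, kernel (1) has the following properties, with universal constants.*

*(a) Some scheme of size $O(k\ln k)$ has $\mathrm{err}(V,4)\le8/k$.*

*(b) For all $N\le k^2$ and $U\le\sqrt k/6$, one has $\mathrm{err}(I_N,U)\ge c/\sqrt{N+k}$.*

**Proof.** See Appendix C. ∎

At $T=k^2$, Raker therefore attains $O(\sqrt T)$ regret with $O(\sqrt T\ln T)$ dependent RFs. With independent RFs, every learner needs $\Omega(T)$, even with weights as large as $T^{1/4}/6$. Hence the exponent 2 in Theorem 1 is optimal.

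The narrow Gaussian supplies rare features, which carry a signal that the wide one cannot express with small weights. Independent draws must average out the noise in these features, while dependent draws can cancel it. The comparison keeps the sampling law fixed, and makes no claim against importance sampling.

**Remark 2.** Theorem 1 relies on the guarantee holding for all input distributions, as an online guarantee does. For one fixed distribution, dependence can save exponentially; see the end of Appendix C.

## 4. Exact Numbers of RFs

Besides the Gaussian kernel, Shen et al. name the Cauchy and Laplacian kernels as covered by their analysis. With $\delta=x-x'$, these are
$$\kappa_{\rm C}=\prod_{j=1}^d(1+\delta_j^2/\sigma^2)^{-1},\qquad \kappa_{\rm L}=e^{-\|\delta\|_1/\sigma}.$$

### 4.1 Static environments

Let $\mathrm{AGM}(a,b)$ be the common limit of the iteration $(a,b)\mapsto((a+b)/2,\sqrt{ab})$.

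**Theorem 3.** *Fix $d$, $\sigma$ and $U\ge2$, and let $\mathcal X$ be the unit ball. Let $D_\epsilon$ be the least size of a scheme with $\mathrm{err}(V,U)\le\epsilon$.*

*(a) For the Cauchy kernel, as $\epsilon\to0$,*
$$D_\epsilon=\epsilon^{-2\gamma+o(1)},\qquad \gamma=\mathrm{AGM}\big(1,\tanh(\pi/\sigma)\big).$$
*Independent RFs attain this rate.*

*(b) For the Laplacian kernel, $D_\epsilon\ge c\,\epsilon^{-2}$, with $c$ depending on $\sigma$ and $U$.*

**Proof.** See Appendix D. ∎

For the Cauchy kernel, $T^{\gamma+o(1)}$ features are thus necessary and sufficient for $O(\sqrt T)$ regret, and $\gamma<1$ at every bandwidth.

| $\sigma$ | $1$ | $\sqrt{10}$ | $10$ | $17.7$ |
|---|---|---|---|---|
| $\gamma$ (rounded) | 0.998 | 0.875 | 0.601 | 0.500 |

These results bear on the budget question. Exact kernel gradient descent, restarted every $B$ slots, stores $B$ samples and guarantees average regret $O(B^{-1/2})$. Whether $\tilde O(\sqrt B)$ features give the same guarantee depends on the kernel:

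- For the Laplacian kernel, no scheme does.
- For the Cauchy kernel, independent RFs do when $\sigma>\sigma_0$, and no scheme does when $\sigma<\sigma_0$. Here $\sigma_0\approx17.7$ solves $\gamma=1/2$.
- For kernel (1) with $B=k^2$, dependent RFs do and independent RFs do not.

### 4.2 Environments with unknown dynamics

By Lemma 1, switching regret $\tilde O(\sqrt{mT})$ corresponds to an error of $\tilde O(\sqrt{m/T})$. For $m\le T^{1-c}$, the Cauchy kernel therefore requires $(T/m)^{\gamma+o(1)}$ features, and this many suffice. The Laplacian kernel requires at least $(T/m)^{1-o(1)}$. Theorem 1 applies unchanged at this accuracy.

## 5. Concluding Remarks

Dependence among RFs can reduce their number to its square root and no further, up to logarithmic factors. For Cauchy and Laplacian kernels, it leaves the exponent unchanged. These results concern features drawn once, bounded weights, Lipschitz losses, and data chosen without seeing the features. The example in Theorem 2 depends on the horizon. It remains open whether one kernel and domain in fixed dimension attain the square root at every horizon.

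## Appendix A. Proof of Lemma 1

(a) Fix $\rho$ and $f\in\mathcal B$. Draw the $x_t$ independently from $\rho$, and set $\mathcal L_t(y)=|y-f(x_t)|$. The comparator $f$ has zero loss. Since $\hat f_t$ is independent of $x_t$, the learner's expected loss per slot is at least $\mathbb E\min_h\|f-h\|_{L^1(\rho)}$. The supremum over sequences is at least this average. Now take the supremum over $\rho$ and $f$.

(b) Let $f\in\mathcal B_p$ be the comparator and $\rho$ the empirical input distribution. By Lipschitz continuity, the best member of $\mathcal F_{V_p}(U)$ has expected excess loss at most $\epsilon T$. Projected gradient descent adds $U\sqrt T$, and exponential weighting of the kernels adds $O(U\sqrt{T\ln P})$ (Hazan, 2016).

For losses of range one, Theorem 1 of Daniely et al. (2015) turns regret $A\sqrt n$ on each horizon $n$ into regret $O((A+\ln(2T))\sqrt{|I|})$ on every interval $I\subseteq[1,T]$. Our losses have range at most $2U$. Apply the preceding argument on each comparator interval, and use $\sum_I\sqrt{|I|}\le\sqrt{mT}$. ∎

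## Appendix B. Proof of Theorem 1

We begin with three elementary facts. For a real measure $g$, the suprema of $\int f\,dg$ over $\mathcal B$ and over $\mathcal F_V(U)$ are $\|\hat g\|_\mu$ and $U\|\hat g\|_V$. Taking $\rho$ proportional to $|g|$ gives
$$\mathrm{err}(V,U)\ge\mathbb E\big(\|F\|_\mu-U\|F\|_V\big)_+,\qquad F\in\mathcal E.\tag{2}$$

Conversely, let $F_\varphi$ be the transform of $\varphi\,d\rho$. The dual formula for the distance to a convex set gives, for $f\in\mathcal B$,
$$\min_{h\in\mathcal F_V(U)}\|f-h\|_{L^1(\rho)}\le\sup_{|\varphi|\le1}\big(\|F_\varphi\|_\mu-U\|F_\varphi\|_V\big).\tag{3}$$

Finally, suppose every $\kappa(\cdot,x)$ is within RKHS distance $\tau$ of one subspace of dimension at most $n$. The eigenvalues of $\Sigma_\rho$ after the $n$th then sum to at most $\tau^2$, so
$$d_{\rm eff}(\epsilon)\le n+\tau^2/\epsilon^2.\tag{4}$$

**Proof of Lemma 2(a).** Let $F\in\mathcal E$ have $\|F\|_\mu=4\epsilon$, and put $G=F/(4\epsilon)$. By (2), $\mathbb E\min\{1,U\|G\|_V\}\ge3/4$. Jensen's inequality and subadditivity of $t\mapsto\min\{1,t\}$ yield
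$$\frac9{16}\le\mathbb E\min\{1,U^2\|G\|_V^2\}\le\sum_{i=1}^D\mathbb E\min\Big\{1,\frac{U^2|G(v_i)|^2}D\Big\}=U^2\!\int\min\Big\{|G|^2,\frac D{U^2}\Big\}d\mu .$$
The last step uses only the average marginal of $V$. ∎

**Proof of Lemma 2(b).** Set $n=\lceil16D\ln(3U/\epsilon)+8\ln2\rceil$ and $\tau=20\epsilon\sqrt n$. Select points greedily, so that each $\kappa(\cdot,x_i)$ has distance greater than $\tau$ from the span of its predecessors. If the process stops before $n$ points, (4) gives $d_{\rm eff}(\epsilon)\le401n$, as required.

Otherwise, let $\phi_1,\dots,\phi_n$ be the Gram–Schmidt basis of the first $n$ sections. Then $\phi_j(x_i)=0$ for $j>i$, and $\phi_i(x_i)>\tau$. Let $\rho$ be uniform on these points. For independent uniform signs $s_j$, put $f_s=n^{-1/2}\sum_js_j\phi_j\in\mathcal B$.

Fix any function $h$. Given $s_1,\dots,s_{i-1}$, at least one value of $s_i$ makes $|f_s(x_i)-h(x_i)|\ge20\epsilon$. The number of such indices stochastically dominates a $\mathrm{Binomial}(n,1/2)$ variable. Hoeffding's inequality gives
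$$\Pr\big(\|f_s-h\|_{L^1(\rho)}<5\epsilon\big)\le e^{-n/8}.$$

For each $V$, the class $\mathcal F_V(U)$ has a uniform $\epsilon$-net of size at most $(3U/\epsilon)^{2D}$. By a union bound, $f_s$ is at distance at least $4\epsilon$ from the class with probability at least $1/2$. Averaging over $V$ shows that some $f_s$ has expected distance at least $2\epsilon$. This contradicts $\mathrm{err}(V,U)\le\epsilon$. ∎

**Proof of Lemma 3.** We use truncation as in the small-ball method (Koltchinskii and Mendelson, 2015). Fix $\rho$, and let
$$\mathcal G=\{F_\varphi/\|F_\varphi\|_\mu:\ |\varphi|\le1,\ \|F_\varphi\|_\mu\ge\epsilon\}.$$
Each $G\in\mathcal G$ satisfies $\epsilon G\in\mathcal E$. It also equals $F_\psi$ for some $\psi$ with $\langle\psi,(\Sigma_\rho+\epsilon^2)\psi\rangle\le2$.

Put $\chi(w)=\min\{(\Re w)^2,M\}+\min\{(\Im w)^2,M\}$. Then $\min\{|w|^2,M\}\le\chi(w)\le|w|^2$, so flatness gives $\int\chi(G)d\mu\ge\beta$. Define
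$$Z=\sup_{G\in\mathcal G}\Big(\int\chi(G)\,d\mu-\frac1N\sum_i\chi(G(v_i))\Big).$$

Write $c_v$ and $s_v$ for the functions $\cos(v^\top x)$ and $\sin(v^\top x)$ in $L^2(\rho)$. Then $\Sigma_\rho=\mathbb E[c_v\otimes c_v+s_v\otimes s_v]$. For independent uniform signs $r_i$, Cauchy–Schwarz gives
$$\mathbb E\sup_G\frac1N\sum_ir_i\Re G(v_i)\le\sqrt2\,\mathbb E\Big\|(\Sigma_\rho+\epsilon^2)^{-1/2}\frac1N\sum_ir_ic_{v_i}\Big\|\le\sqrt{\frac{2d_{\rm eff}(\epsilon)}N}.$$
The same holds for imaginary parts. Since $\min\{t^2,M\}$ is $2\sqrt M$-Lipschitz, symmetrization and contraction give $\mathbb EZ\le8\sqrt{2Md_{\rm eff}(\epsilon)/N}$.

For functions with values in $[0,b]$ and variances at most $s^2$, the inequality of Bousquet (2002) implies
$$Z\le2\,\mathbb EZ+\sqrt{2s^2t/N}+4bt/(3N)$$
with probability at least $1-e^{-t}$. Take $b=s^2=2M$ and $t=\ln(1/\epsilon)$. Since $\beta\le1$, the assumed $N$ ensures $Z\le\beta/2$ with probability at least $1-\epsilon$.

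On this event, $\|G\|_V^2\ge\beta/2$ for all $G\in\mathcal G$. With $U=\sqrt{2/\beta}$, the right side of (3) is then at most $\epsilon$. Off this event, $h=0$ has error at most one. The expected error is at most $2\epsilon$. ∎

**Proof of Theorem 1.** Apply Lemma 3 at level $4\epsilon$, with the parameters of Lemma 2(a). Since $d_{\rm eff}$ is nonincreasing, it suffices that
$$N\ge CU^2D\big(d_{\rm eff}(\epsilon)+\ln(1/\epsilon)\big).$$
Lemma 2(b) now proves the first assertion.

For the second, identify $\kappa(\cdot,x)$ isometrically with $v\mapsto e^{iv^\top x}$ in $L^2(\mu)$. Approximate this function by its Taylor polynomial of degree $n-1$ on $\|v\|\le n/e^2$, and by zero elsewhere. The approximants lie in a real space of dimension at most $n^d$. Their error is at most $e^{-n}+\mu(\|v\|>n/e^2)^{1/2}$, which is below $\epsilon$ for some $n=O(\ln(1/\epsilon))$. Projecting that space onto the RKHS and applying (4) gives
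$$d_{\rm eff}(\epsilon)\le C_\mu\ln^d(1/\epsilon).\tag{5}$$
∎

## Appendix C. Proof of Theorem 2

Define $\phi_s(0)=1$ and $\phi_s(e_j)=e^{-s/2}$. On $\mathcal X$, the matrix of kernel (1) is
$$(1-q)\phi_q\phi_q^\top+q\phi_1\phi_1^\top+\lambda J.$$
Here $J$ is the identity on $\{e_j\}$ and zero at the origin, and $\lambda=(1-q)(1-e^{-q})+q(1-e^{-1})\le2q$. Hence $\sqrt q\,\phi_1\in\mathcal B$, and every $f\in\mathcal B$ has the form
$$f(x)=\alpha\phi_q(x)+\beta\sqrt q\,\phi_1(x)+\sqrt q\,u^\top x,\qquad|\alpha|,|\beta|\le1,\quad\|u\|^2\le2.\tag{6}$$

**The scheme.** We use a randomly shifted grid (Cranley and Patterson, 1976) on the phases. A standard normal variable modulo $2\pi$ has a positive, real-analytic periodic density. Its quantile function therefore extends to a real-analytic $Q$ with $Q(t+1)=Q(t)+2\pi$.

The periodic function $\cos Q$ has mean $e^{-1/2}$ and geometrically decaying Fourier coefficients. Averaging over $K$ equally spaced shifts retains only the coefficients indexed by multiples of $K$. Thus, for some $2\le K=O(\ln k)$,
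$$\sup_t\Big|\frac1K\sum_{l=1}^K\cos Q(t+l/K)-e^{-1/2}\Big|\le Ce^{-cK}\le q.\tag{7}$$

Independently for each coordinate $j$, draw $t_j$ uniformly from $[0,1]$. For $l\le K$, draw $v_{lj}$ from the standard normal law conditioned on being congruent to $Q(t_j+l/K)$ modulo $2\pi$. Each $v_l$ then has law $\mathcal N(0,I)$.

Add $D'=K(k-1)$ frequencies $\sqrt q\,\omega_i$, with independent $\omega_i\sim\mathcal N(0,I)$. This is a scheme for (1) of size $D=Kk$, with $D'\ge k$ and $D\le2D'$.

**Proof of (a).** Approximate (6) by
$$h(x)=\frac\alpha{D'}\sum_i\cos(\sqrt q\,\omega_i^\top x)+\frac{\beta\sqrt q}K\sum_l\cos(v_l^\top x)+\frac1{D'}\sum_i(u^\top\omega_i)\sin(\sqrt q\,\omega_i^\top x).$$
This is exact at the origin. At $e_j$, compare the three terms with those of (6):

- The first has expected absolute error at most $2(1-e^{-q/2})\le q$.
- The second has error at most $q$, by (7).
- The third has mean $\sqrt q\,u_je^{-q/2}$, hence bias at most $q$. Its variance is at most $3\|u\|^2q/D'\le6q^2$.

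So $\mathbb E|f(x)-h(x)|\le6q$ at every point.

The squared weight norm of $h$ is at most $3+2\sum_i(u^\top\omega_i)^2/D'$. By Chebyshev's inequality, it exceeds 11 with probability at most $2/D'\le2q$. In that case, use the zero function. Therefore $\mathrm{err}(V,4)\le8q$. ∎

**Proof of (b).** Take $f=\sqrt q\,\phi_1$. Let $\rho$ give mass $1/2$ to the origin and $1/(2d)$ to each $e_j$.

Write the independent frequencies as $\sqrt{s_i}\,\omega_i$, with $s_i\in\{1,q\}$ and standard normal $\omega_i$. Let $H=\{i:s_i=1\}$. With probability at least $1/2$, we have $|H|\le2qN$. Condition on such a choice of $(s_i)$.

Let $a_i,b_i$ be the cosine and sine coefficients of $h\in\mathcal F_V(U)$, so that $\sum_i|a_i|\le U$. For fixed coefficients, the values $h(e_j)$ are independent copies of
$$Y=\sum_i\big(a_i\cos(\sqrt{s_i}\,\xi_i)+b_i\sin(\sqrt{s_i}\,\xi_i)\big),$$
where the $\xi_i$ are independent standard normals. We claim that
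$$\Delta:=\tfrac12|h(0)-\sqrt q|+\tfrac12\mathbb E|Y-\sqrt q\,e^{-1/2}|\ge c/\sqrt{N+k}.$$

This is clear if $\Delta>\sqrt q/20$. Otherwise,
$$\sum_ia_i(1-e^{-s_i/2})=h(0)-\mathbb EY\ge\sqrt q\,(1-e^{-1/2})-\sqrt q/10 .$$
Indices outside $H$ contribute at most $Uq/2\le\sqrt q/12$. Hence $\sum_Ha_i\ge\sqrt q/2$, and Cauchy–Schwarz gives $\sum_Ha_i^2\ge1/(8N)$.

The conditional expectation of $Y-\mathbb EY$ given $(|\xi_i|)_{i\in H}$ is $S=\sum_Ha_i(\cos\xi_i-e^{-1/2})$. Independence gives $\mathbb ES^4\le C(\mathbb ES^2)^2$. By Hölder's inequality, $\mathbb E|S|\ge c(\mathbb ES^2)^{1/2}\ge c/\sqrt N$. For any constant $y$,
$$\mathbb E|Y-y|\ge\tfrac12\mathbb E|Y-\mathbb EY|\ge\tfrac12\mathbb E|S|,$$
which proves the claim.

It remains to allow coefficients that depend on $V$. Given $(s_i)$, the $z_V(e_j)$ are independent, identically distributed unit vectors. Symmetrization and contraction give
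$$\mathbb E\sup_{\|\theta\|\le U}\big(\Delta-\|f-h\|_{L^1(\rho)}\big)\le U/\sqrt d\le k^{-3/2}.$$
For $N\le k^2$ and large $k$, this is at most half the lower bound on $\Delta$. ∎

**The example for Remark 2.** Take the kernel $e^{-\|x-x'\|^2/2}$, and fix $\rho$ uniform on $\{e_j\}$. Every $f\in\mathcal B$ is within $d^{-1/2}$ in $L^1(\rho)$ of some $\beta\phi_1$ with $|\beta|\le1$. By (7), $O(\ln d)$ dependent RFs attain error $2/\sqrt d$ with $U=1$.

For independent RFs, take $f=\phi_1$. If $\mathbb E|Y-e^{-1/2}|\le e^{-1/2}/2$, then $\sum_ia_i\ge1/2$. The argument above gives expected error at least $c/\sqrt N-2U/\sqrt d$. Error $2/\sqrt d$ therefore requires $N\ge cd/U^2$.

## Appendix D. Proof of Theorem 3

We need two intermediate lemmas. Constants in this appendix may depend on all fixed parameters, but not on $\epsilon$, $D$ or $L$.

**Lemma 4.** *Let $g$ be a complex measure on $\mathcal X$ of total variation at most one. Suppose a set $A=-A$ satisfies*
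$$\mu(A^c)\le\frac1{4D},\qquad\|\hat g1_A\|_\mu\le\frac{\|\hat g\|_\mu}{8U}.$$
*Then every scheme of size $D$ has $\mathrm{err}(V,U)\ge\|\hat g\|_\mu/5$.*

**Proof.** Write $g=g_1+ig_2$ with real $g_1,g_2$. Then
$$|\hat g(v)|^2+|\hat g(-v)|^2=2|\hat g_1(v)|^2+2|\hat g_2(v)|^2.$$
So some $F\in\{\hat g_1,\hat g_2\}\subseteq\mathcal E$ has $\|F\|_\mu\ge\|\hat g\|_\mu/\sqrt2$ and $\|F1_A\|_\mu\le\|\hat g1_A\|_\mu$. By a union bound and Markov's inequality, with probability at least $1/2$, all $v_i$ lie in $A$ and $\|F1_A\|_V\le2\|F1_A\|_\mu$. Now (2) gives error at least $\frac12(2^{-1/2}-\frac14)\|\hat g\|_\mu$. ∎

The next lemma solves an obstacle problem explicitly. Using such a solution as a majorant, and discretizing its mass into zeros, are classical methods of weighted approximation (Saff and Totik, 1997).

**Lemma 5.** *For $0<R\le1$, let*
$$\gamma_R=\mathrm{AGM}(1,\tanh(\pi R/\sigma)),\qquad a=2\gamma_R/\sigma,\qquad b=a\coth(\pi R/\sigma).$$
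*There is a continuous even function $u$ on $\mathbb C$, harmonic off $E=\{x\in\mathbb R:|x|\le a\text{ or }|x|\ge b\}$, with these properties.*

*(i) $u(z)=R|\Im z|+O(1)$. Off the real axis, $|\nabla u(z)|\le C\ln(2+1/|z|)$.*

*(ii) On the real axis, $u\le0$. It equals $-1+\sigma|x|/2$ for $|x|\le a$, and zero for $|x|\ge b$. The function $u(x)-\sigma x/2$ strictly decreases for $x\ge a$.*

*(iii) $u(z)=-1+\int_0^\infty\ln|1-z^2/t^2|\,w(t)\,dt$, where $0\le w(t)\le C\ln(2+1/t)$ and $w(t)\to R/\pi$ as $t\to\infty$.*

**Proof.** Put $s=\sinh(\pi R/\sigma)$ and $s'=\cosh(\pi R/\sigma)$, so that $bs=as'$. For $\Im z>0$, define with principal branches
$$\Phi(z)=\frac\sigma\pi\arcsin\frac{s\sqrt{b^2-z^2}}z,\qquad u(z)=\Re\int_b^z\Phi(\zeta)\,d\zeta .$$
The argument of the arcsine is never real, and has negative imaginary part on the imaginary axis. Thus $\Phi$ is analytic with $\Im\Phi<0$. It has a logarithmic singularity at zero, and equals $-iR+O(|z|^{-2})$ at infinity. Also $\Phi(-\bar z)=-\overline{\Phi(z)}$. Extending by $u(\bar z)=u(z)$ gives a continuous even function satisfying (i).

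The boundary values of $\Phi$ are as follows:

- On $(0,a)$, the argument exceeds one, so $\Re\Phi=\sigma/2$.
- On $(a,b)$, $\Phi$ is real and decreases from $\sigma/2$ to zero.
- On $(b,\infty)$, $\Re\Phi=0$.

Since $\partial_xu=\Re\Phi$ and $u(b)=0$, property (ii) follows once $u(0)=-1$. Integrating the inverse function, and using Gauss's integral for the AGM,
$$-u(0)=\int_0^b\Re\Phi\,dx=\frac\sigma\pi\int_0^{\pi/2}\frac{bs\,d\vartheta}{\sqrt{s^2\cos^2\vartheta+s'^2\sin^2\vartheta}}=\frac{\sigma bs}{2\,\mathrm{AGM}(s,s')}=\frac{\sigma a}{2\gamma_R}=1.$$

The Laplacian of $u$ is the measure $2\pi w(t)dt$ on the real axis, where $w(t)=-\Im\Phi(t+i0)/\pi$. This density vanishes off $E$ and has the stated bounds. The integral in (iii) minus $u$ is therefore harmonic on $\mathbb C$. It is bounded above by $C(1+|z|)$, so it is affine. Being even, it is constant, and evaluation at zero proves (iii). ∎

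**Upper bound in (a).** The measure $\mu$ has density $(\sigma/2)^de^{-\sigma\|v\|_1}$. Use Lemma 5 with $R=1$, and fix $\eta>0$. By (ii), there is $c_\eta>0$ with
$$u(x)\le-1+\sigma x/2-c_\eta\qquad(x\ge a+\eta).$$
Fix $0<\beta\le\eta$ with $(1-2\beta)(1+c_\eta)>1$. Put $\ell=\ln(1/\epsilon)$ and $L=(1-2\beta)\ell$. Let $F\in\mathcal E$ have $\|F\|_\mu=\epsilon$.

We first bound $F$ pointwise. Its directional derivatives of all orders are at most one. On a ball of radius $r=\epsilon^{2\beta/d}$ around any $v$, it is thus within $\epsilon$ of its Taylor polynomial of the fixed degree $\lceil d/(2\beta)\rceil$. Equivalence of norms on these polynomials gives, for small $\epsilon$,
$$|F(v)|\le Cr^{-d/2}e^{\sigma\|v\|_1/2}\epsilon+C\epsilon\le e^{-L+\sigma\|v\|_1/2}.\tag{8}$$

Now fix $\xi\in\mathbb R^d$ with $\|\xi\|_1=1$. The entire function $z\mapsto F(Lz\xi)$ is bounded by $e^{L|\Im z|}$. So $\ln|F(Lz\xi)|-Lu(z)$ is subharmonic off $E$ and bounded above. It is nonpositive on $E$, by (8) and $|F|\le1$.

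A subharmonic function bounded above on a domain with nonpolar boundary is nonpositive if its upper limits are nonpositive at all boundary points but one (Ransford, 1995, Theorem 3.6.9). Here the exceptional point is infinity. Hence
$$|F(v)|\le\exp\big(Lu(\|v\|_1/L)\big).$$

Let $A=\{\|v\|_1\le(a+\eta)L\}$. On $A^c$, use this bound for $\|v\|_1\le3\ell/\sigma$, and $|F|\le1$ beyond. For small $\epsilon$,
$$\int_{A^c}|F|^2d\mu\le C\ell^d\big(e^{-2L(1+c_\eta)}+\epsilon^3\big)\le\epsilon^2/2 .$$
On $A$, (8) gives $|F|^2/\epsilon^2\le M:=\epsilon^{-2\gamma-\sigma\eta-4\beta}$. Thus $\kappa$ is $(M,1/2)$-flat at level $\epsilon$. Lemma 3 and (5) give $\mathrm{err}(I_N,2)\le2\epsilon$ for $N\ge CM\ell^d$. Since $\eta$ is arbitrary, the upper bound follows. ∎

**Lower bound in (a).** We use measures on the first coordinate axis, so we may take $d=1$. Fix $R<1$ and $0<\eta\le1/4$, and take $u,w,a$ from Lemma 5.

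For large $L$, let $\nu(t)=\int_0^tw(t'/L)\,dt'$. Let $t_j$ be the first point where $\nu=j$, and define the entire function
$$\Psi(z)=e^{-L}\prod_{j\ge1}(1-z^2/t_j^2).$$
For $|\Im z|\ge1$, put $\psi(t)=\ln|1-z^2/t^2|$. Property (iii) and integration by parts give
$$\ln|\Psi(z)|-Lu(z/L)=\int_0^\infty\big(\nu(t)-\lfloor\nu(t)\rfloor\big)\psi'(t)\,dt=O\big(\ln(L+|z|)\big).\tag{9}$$
The last estimate follows by splitting the integral:

- On $(0,1]$, use $\nu(t)\le Ct\ln(eL/t)$ and $|\psi'|\le2+2/t$.
- On $[1,2|z|]$, use $|\psi'|\le|t-z|^{-1}+|t+z|^{-1}+2/t$.
- Beyond $2|z|$, use $|\psi'|\le3|z|^2/t^3$.

By (9) and (i), $\Psi$ has exponential type at most $R$. The strip $|\Im z|<1$ is covered because real zeros make $|\Psi(x+iy)|$ increase with $|y|$. The gradient bound in (i) also gives, for real $v$,
$$\big|\ln|\Psi(v+i)|-Lu(v/L)\big|\le C_1\ln(L+|v|).\tag{10}$$

Set $p=\lceil C_1\rceil+1$, $n=\lfloor(1-R)aL\rfloor$ and $y=v/(aL)$. Define
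$$G(v)=\Psi(v+i)\,y^{-p}\sin^ny .$$
For large $L$, this is entire of type at most one. Since $u\le0$ on the real axis, (10) gives $\|G\|_{L^2(dv)}\le L^C$. By the Paley–Wiener and Plancherel theorems, $G$ is the transform of a function on $[-1,1]$ with $L^1$ norm at most $L^C$. Hence $G/L^C=\hat g$ for a measure allowed in Lemma 4.

For $|y|\le1$, property (ii) and (10) give
$$|G(v)|^2e^{-\sigma|v|}=e^{-2L+O(\ln L)}\,y^{-2p}\sin^{2n}y .$$
Let $A=\{|y|\le1-2\eta\}$, and compare it with the range $1-\eta\le y\le1$. For large $L$,
$$\frac{\|\hat g1_A\|_\mu}{\|\hat g\|_\mu}\le L^C\Big(\frac{\sin(1-2\eta)}{\sin(1-\eta)}\Big)^n\le\frac1{8U},$$
$$\|\hat g\|_\mu\ge L^{-C}e^{-L}\sin^n(1-\eta)>5e^{-(1+(1-R)a)L}.$$
Moreover, $\mu(A^c)=e^{-2\gamma_R(1-2\eta)L}$.

Choose $L$ so that $\epsilon=e^{-(1+(1-R)a)L}$. Lemma 4 excludes every scheme of size at most $1/(4\mu(A^c))$. Therefore
$$\liminf_{\epsilon\to0}\frac{\ln D_\epsilon}{\ln(1/\epsilon)}\ge\frac{2\gamma_R(1-2\eta)}{1+(1-R)a}.$$
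Letting $R\to1$ and $\eta\to0$ gives $2\gamma$. ∎

**Proof of (b).** Again use the first axis, where $\mu$ has marginal density $\sigma/(\pi(1+\sigma^2v^2))$. For a positive integer $n$, put $W=3D/\sigma+n$ and $A=[-W,W]$. Then $\mu(A^c)\le2/(\pi\sigma W)\le1/(4D)$.

The function $\hat g(v)=\sin^n(v/W)$ is the transform of a measure of total variation one on $[-1,1]$. Using $|\sin t|\le|t|$ on $A$, and integrating over $|v/W-\pi/2|\le n^{-1/2}$, respectively,
$$\|\hat g1_A\|_\mu^2\le\frac{2(\sin1)^{2n-2}}{\pi\sigma W},\qquad\|\hat g\|_\mu^2\ge\frac c{\sigma W\sqrt n},$$
with $c$ universal. For a large enough $n$ depending only on $U$, Lemma 4 applies. It gives $\mathrm{err}(V,U)\ge c/\sqrt D$, with $c$ depending on $\sigma$ and $U$. ∎
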